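\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Which Opponents Can Be Copied?\\ Forcing a Draw Without Payoffs or a Model of the Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A copycat can force a draw in a repeated symmetric game without seeing any payoff.
The known guarantees, due to \citet{fkt} for matrix games and to \citet{ac} for Markov games, rely on visiting the same states many times.
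We study what is possible when states need never repeat and nothing is assumed about the game except symmetry.
The opponent knows the game and adaptively selects a policy from a class $\Pi$ for each episode. The learner sees only the record of play.
We determine exactly the classes against which a draw can be forced: those with finite VC dimension $d$ and finite spanning capacity $m$.
A parameter-free strategy loses $\tilde O(m\,d^{1/4}T^{3/4})$ over $T$ episodes, for arbitrary unknown dynamics, payoffs and private signals, and it runs in polynomial time given an optimization oracle for $\Pi$.
The exponent $3/4$ is optimal, even against a stationary opponent.
Finally, for a constant horizon and number of actions, efficient learners can draw against all efficient adaptive opponents if and only if infinitely-often one-way functions do not exist.
\end{abstract}

\section{Introduction}

A firm that enters a market can often watch what an incumbent does long before it can tell what those decisions earn.
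Copying is an obvious response, but the entrant rarely meets the same customer in the same circumstances twice.
It has to generalize from what it has seen, and it has no model of the market to guide it.
It may, however, know what kind of rule its rival deploys: a linear score, a decision tree, or a network of a given size.
The rival can retrain that rule every day, with full knowledge of the market and with the aim of exploiting the entrant.

\citet{fkt} proved that in a symmetric zero-sum matrix game with $n$ actions, a learner who sees only actions can hold its loss to $O(n\sqrt T)$.
Their strategy counts how often each pair of actions has occurred and keeps these counts nearly symmetric.
\citet{ac} extended the result to Markov games with state set $S$ and horizon $H$, with loss $O(n\sqrt{T|S|H})$.
In both results the learner needs no model of the game.
The price is the dependence on $|S|$, which cannot be removed without a further assumption: if the better action at each state is decided by a secret coin, then every new state costs the learner a constant.

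The usual remedy is to assume that the game, or its value function, belongs to a known class.
That gives up the feature which makes copying attractive.
We keep the game arbitrary and ask: \emph{against which opponents can a draw be forced in every symmetric game?}

We describe an opponent by the class $\Pi$ from which it picks its policy for each episode.
Treating policies as the actions of a matrix game fails for two reasons.
The resulting bound is linear in $|\Pi|$, and the learner never finds out which policy was used.
It sees one trajectory of that policy, after which the opponent may discard it.
Our strategy overcomes both difficulties by changing what is counted:
\begin{center}
\textit{\textbf{An episode is counted for every pair of policies that could have produced it.}}
\end{center}
These counts estimate inner products in a Hilbert space determined by the unknown dynamics.
Keeping them symmetric forces a draw, although the learner never estimates a transition, a payoff or the opponent's policy.
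The strategy succeeds against every class $\Pi$ against which any strategy succeeds.

\subsection{Related work}

\textbf{Learning without payoffs.}
Our algorithm reduces to that of \citet{fkt} in a matrix game, and our analysis adapts the squared-discrepancy potential used by them and by \citet{ac}.
\citet{duersch} study when simple imitation cannot be beaten, and \citet{blum} exploit behaviorally biased opponents without seeing payoffs.
None of these works generalizes across states.

\textbf{Blackwell approachability.}
Keeping counts symmetric is an instance of approachability \citep{blackwell}, which extends to Hilbert spaces \citep{lehrer} and to tabular Markov games with unknown transitions \citep{yu}.
In our problem the learner knows neither the vector payoffs nor the inner product.

\textbf{Learning in Markov games.}
Existing guarantees against the value of the game use observed payoffs, together with small state and action sets \citep{zhang,llrz}, a value class of low Bellman--eluder dimension \citep{jly}, or a revealing condition on the observations \citep{lsj}.
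We adopt the replay feedback of the last paper.
\citet{lwj} consider small classes of opponent policies in tabular games, with the opponent's policy disclosed after each episode.
Using a trajectory for all policies consistent with it goes back to \citet{kmn}.
Our capacity $m$ is the history-tree version of the spanning capacity of \citet{jia}, who show that their measure characterizes agnostic reinforcement learning with a simulator but does not suffice without one.

\textbf{Imitation learning.}
Behavior cloning matches a fixed demonstrator from a known policy class \citep{fbm}.
\citet{joshi} match arbitrary demonstrators, given a known reward class.
Here the rewards are arbitrary, the demonstrator changes adversarially, and the two players interact.
Our exponent corresponds to the slow rate of convex aggregation \citep{tsybakov}.

\textbf{Learning and one-way functions.}
Without one-way functions, a passive observer can learn to imitate an efficient process \citep{il,nr,hn}.
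Our opponent reacts to the learner, so the process to be inverted contains the inverter itself.
We resolve this circularity with a recursion of constant depth, as \citet{bht} do for coin flipping.
To keep the depth constant we use the multi-scale variance argument from selective prediction \citep{drucker,qv}, with a uniform mixture over time scales as in \citet{ddfg} and \citet{pr}.

\section{Preliminaries}

\subsection{Games}

Let $O$ and $A$ be countable sets of observations and actions.
An episode has $H$ steps.
At step $h$, nature draws a pair of observations $(o^1_h,o^2_h)$ from a distribution that may depend on all earlier observations and actions.
Player $i$ sees $o^i_h$ and chooses $a^i_h$.
The \emph{view} of player $i$ is $z^i=(o^i_1,a^i_1,\dots,o^i_H,a^i_H)$, and the \emph{trajectory} is $\tau=(z^1,z^2)$.
Player 2 pays player 1 an amount in $[-1,1]$ whose conditional expectation given $\tau$ is $u(\tau)$.
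This covers Markov games and partially observable Markov games, with latent states integrated out and the total payoff normalized.

A (deterministic) \emph{policy} $\pi$ maps each partial view $(o_1,a_1,\dots,o_h)$ to an action.
We write $c_\pi(z)=1$ if all the actions in $z$ are those prescribed by $\pi$, and $c_\pi(z)=0$ otherwise.
The \emph{dynamics} $P(\tau)$ is the product of the probabilities of nature's $H$ draws along $\tau$.
Under policies $(\pi,\nu)$, the trajectory $\tau$ has probability
\begin{equation}\label{eq:law}
P(\tau)\,c_\pi(z^1)\,c_\nu(z^2).
\end{equation}
We let $V^{\pi,\nu}=\E^{\pi,\nu}[u(\tau)]$, and extend $V$ bilinearly to mixtures of policies.

\subsection{Policy classes}

Let $\Pi$ be a countable class of policies.
A \emph{script} is a deterministic environment for one player: it chooses each observation as a function of that player's earlier actions.

\begin{definition}
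The \emph{spanning capacity} $m$ of $\Pi$ is the supremum, over scripts, of the number of distinct views that policies in $\Pi$ produce against the script.
The \emph{dimension} $d$ of $\Pi$ is the VC dimension of $\{c_\pi:\pi\in\Pi\}$.
\end{definition}

Both quantities depend on $\Pi$ alone.
With $n$ actions, $m\le\min\{n^H,|\Pi|\}$ and $d\le\log_2|\Pi|$.
The capacity can be far below $n^H$.
For example, consider \emph{stopping rules}, which wait until a classifier of the partial view fires and then stop for good.
If the classifiers have VC dimension $v$, then $m\le H+1$, and $d=O(v\log(2H))$ by Sauer's lemma.

An \emph{optimization oracle} for $\Pi$ receives views $z_1,\dots,z_r$ and rational weights $w_1,\dots,w_r$, and returns a policy maximizing $\sum_i w_ic_\pi(z_i)$.
This is weighted empirical risk minimization.

\section{Problem definition and main results}

The learner is player 1, and the game is played for $T$ episodes.
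In episode $t$ the players choose policies $\pi_t$ and $\nu_t$, possibly at random, independently given the past.
Afterwards the learner sees the trajectory $\tau_t=(z^1_t,z^2_t)$.
It never sees a payoff or the policy $\nu_t$, and it knows neither $P$ nor $u$.
We write $\bar\tau=(z^2,z^1)$ and make two assumptions.

\begin{assumption}[Symmetric game]\label{as:sym}
$P(\bar\tau)=P(\tau)$ and $u(\bar\tau)=-u(\tau)$ for every $\tau$.
\end{assumption}

This holds for Markov games that look the same from both sides, even if individual positions favor one player.
It also holds for \emph{every} two-player zero-sum game in which an announced fair coin assigns the seats.
In a symmetric general-sum game, we take $u$ to be half the difference of the two payoffs.

\begin{assumption}[Opponent class]\label{as:opp}
$\nu_t\in\Pi$ for all $t$, and the learner knows $\Pi$.
The choice of $\nu_t$ may depend on $P$, on $u$, on the learner's algorithm and on everything that happened before episode $t$.
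\end{assumption}

The minimax loss against $\Pi$ is
\[
\cL_T(\Pi)=\inf_{\text{learner}}\ \sup_{P,\,u,\,\text{opponent}}\ \E\Big[-\sum_{t=1}^T V^{\pi_t,\nu_t}\Big],
\]
where the learner may use policies outside $\Pi$.
Our lower bounds concern $\cL_T$, so they fix the payoff before play begins.
Our upper bounds concern the larger quantity
\[
R_T=\E\Big[\sup_u\Big|\sum_{t=1}^T V^{\pi_t,\nu_t}\Big|\Big],
\]
in which the supremum ranges over all admissible payoff functions.

\subsection{Our results}

Our main result is a guarantee that involves no parameter of the game.

\begin{theorem}\label{thm:main}
Under \cref{as:sym,as:opp}, \cref{alg:main} guarantees, for every $T$,
\[
R_T\le 2m\,T^{3/4}\big(\ln(2|\Pi|^2)\big)^{1/4}
\qquad\text{and}\qquad
R_T=O\Big(m\,T^{3/4}\big(d\ln(2mT)\big)^{1/4}\Big).
\]
The algorithm has no parameters, and it runs in polynomial time given an optimization oracle for $\Pi$.
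\end{theorem}

The proof is in \cref{sec:sym}.
For example, against stopping rules of VC dimension $v$, the learner loses $\tilde O(Hv^{1/4}T^{3/4})$ in every symmetric game of timing, whatever the signals and dynamics.

Both $m$ and $d$ are necessary, for every class.

\begin{theorem}\label{thm:char}
If $m$ or $d$ is infinite, then $\cL_T(\Pi)\ge T/4$.
If both are finite and $m\ge2$, then
\[
\cL_T(\Pi)=\Omega\big(\min\{T,\ m+d/\ln m\}\big).
\]
Hence $\cL_T(\Pi)=o(T)$ if and only if $m$ and $d$ are finite, and the number of episodes needed to reach a small constant average loss is polynomially related to $m+d$.
\end{theorem}

The dependence on $T$ and $|\Pi|$ in \cref{thm:main} is optimal up to a constant factor.

\begin{proposition}\label{prop:rate}
Let $\ln K\le T\le\sqrt K/1000$.
There is a class of $K$ policies with $H=1$ and two actions, so that $m=2$, for which
$\cL_T(\Pi)\ge\frac1{14}T^{3/4}(\ln K)^{1/4}$.
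This holds even if the learner knows $P$ and the opponent's policies are independent and identically distributed.
\end{proposition}

Both lower bounds are proved in \cref{app:lower}.

The per-state symmetric games (SSG) of \citet{ac} are fully observed Markov games with a skew-symmetric payoff matrix $u(s,\cdot,\cdot)\in[-1,1]^{n\times n}$ at each state.
Their transitions are arbitrary, so they need not satisfy \cref{as:sym}.
In \cref{sec:ssg} we remove the number of states from this model as well.

\begin{theorem}\label{thm:ssg}
In any SSG, against an opponent that satisfies \cref{as:opp} with $|\Pi|=K$, a learner who knows neither transitions nor payoffs can guarantee
$R_T=O\big(n^HH^{2/3}\,T^{5/6}(\ln 2K)^{1/6}\big)$.
\end{theorem}

Finally, we ask whether an efficient opponent can be copied efficiently, with no oracle.
Let $k$ be a size parameter.
An \emph{efficient dynamics} is a sequence of symmetric dynamics, with constant $n$ and $H$, that is sampled by a machine running in time $\poly(k)$.
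An \emph{opponent with time bound $s$} is a probabilistic interactive machine with input $1^k$ and private memory.
Before each episode it receives the previous trajectory and, within $s(k)$ steps, writes a circuit that serves as its policy.

\begin{theorem}\label{thm:owf}
The following are equivalent.
\begin{enumerate}
\item[(i)] Infinitely-often one-way functions do not exist.
\item[(ii)] For every efficient dynamics, polynomial $s$ and constant $\epsilon>0$, there are a polynomially bounded $T=T(k)$ and a probabilistic polynomial-time learner such that, against every opponent with time bound $s$, we have $R_T\le\epsilon T$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\textbf{Significance of results.}
To our knowledge, these are the first guarantees for play without payoffs that depend neither on the size of the game nor on a class of models for it.
The dimension that matters is the VC dimension, although the opponent is adaptive.
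Thresholds and halfspaces, which cannot be learned online, can therefore be copied.
Hiding the payoffs also has a polynomial price here.
In the games of \cref{prop:rate}, a learner who saw its payoffs would lose only $O(\sqrt{T\ln K})$ by running Exp4 \citep{auer}.

\section{Copycat strategy in symmetric games}\label{sec:sym}

This section proves \cref{thm:main}. We may assume that $m$ is finite.

\begin{algorithm}[H]
\caption{Copycat with consistency counts}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE \textbf{define} $N_t(\pi,\nu)=\sum_{s<t}c_\pi(z^1_s)\,c_\nu(z^2_s)$ and $D_t(\pi,\nu)=N_t(\nu,\pi)-N_t(\pi,\nu)$ for $\pi,\nu\in\Pi$.
\STATE \textbf{compute} a distribution $\lambda_t$ on $\Pi$ with $\E_{\pi\sim\lambda_t}[D_t(\pi,\nu)]\ge0$ for all $\nu\in\Pi$.
\STATE \textbf{play} $\pi_t\sim\lambda_t$ and observe $\tau_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrix $D_t$ is skew-symmetric and has finitely many distinct rows and columns, so $\lambda_t$ exists by the minimax theorem.

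\subsection{The geometry of consistency counts}

Let $Z$ be the set of views that are consistent with at least one policy in $\Pi$.
Every trajectory that occurs lies in $Z\times Z$.
We first bound the total weight of this set.

\begin{lemma}\label{lem:mass}
$\kappa:=\sum_{\tau\in Z\times Z}P(\tau)\le m^2$.
\end{lemma}

\begin{proof}
For a complete view let $f(z)=\mathbf 1\{z\in Z\}$.
For $y=(o_1,a_1,\dots,o_h,a_h)$ with $0\le h<H$, let $f(y)=\sup_o\sum_a f(y,o,a)$.
This recursion maximizes, over scripts, the number of action sequences whose view lies in $Z$. Hence $f(\emptyset)=m$.

Let $g(z^1,z^2)=f(z^1)f(z^2)$ on complete views, and on shorter ones let
\[
g(y^1,y^2)=\sum_{o^1,o^2}\Pr(o^1,o^2\mid y^1,y^2)\sum_{a^1,a^2}g\big((y^1,o^1,a^1),(y^2,o^2,a^2)\big).
\]
Then $g(\emptyset,\emptyset)=\kappa$.
We claim that $g(y^1,y^2)\le f(y^1)f(y^2)$.
By backward induction, the inner sum is at most
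$\big(\sum_{a^1}f(y^1,o^1,a^1)\big)\big(\sum_{a^2}f(y^2,o^2,a^2)\big)\le f(y^1)f(y^2)$,
and the outer sum is an average.
\end{proof}

For real functions on $Z\times Z$, define
\[
\ip fg=\sum_{\tau\in Z\times Z}P(\tau)f(\tau)g(\tau),
\qquad
\phi_{\pi,\nu}(\tau)=c_\pi(z^1)c_\nu(z^2),
\qquad
\bar f(\tau)=f(\bar\tau).
\]
By \eqref{eq:law} and \cref{lem:mass}, for all $\pi,\nu\in\Pi$,
\begin{equation}\label{eq:facts}
\ip f{\phi_{\pi,\nu}}=\E^{\pi,\nu}[f(\tau)],\qquad \|\phi_{\pi,\nu}\|=1,\qquad \|u\|\le m.
\end{equation}
By \cref{as:sym}, the map $f\mapsto\bar f$ is an isometry and $\bar u=-u$. Also $\bar\phi_{\pi,\nu}=\phi_{\nu,\pi}$.

Let $S_t=\sum_{s<t}\phi_{\pi_s,\nu_s}$.
The learner knows neither $S_t$ nor the inner product.
Its counts nevertheless approximate the inner product of $S_t$ with every $\phi_{\pi,\nu}$. Put
\[
\err_t=\sup_{\pi,\nu\in\Pi}\big|N_t(\pi,\nu)-\ip{S_t}{\phi_{\pi,\nu}}\big|.
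\]

\begin{lemma}\label{lem:err}
For $t\le T$,
\[
\E[\err_t]\le\sqrt{\tfrac12(t-1)\ln(2|\Pi|^2)}
\qquad\text{and}\qquad
\E[\err_t]=O\Big(\sqrt{Td\ln(2mT)}+d\ln(2mT)\Big).
\]
\end{lemma}

\begin{proof}
We have $N_t(\pi,\nu)=\sum_{s<t}\phi_{\pi,\nu}(\tau_s)$.
Given the past and $(\pi_s,\nu_s)$, the $s$-th term lies in $[0,1]$ and has mean $\ip{\phi_{\pi_s,\nu_s}}{\phi_{\pi,\nu}}$, by \eqref{eq:facts}.
By Hoeffding's lemma, each difference in the definition of $\err_t$ is therefore sub-Gaussian with variance proxy $(t-1)/4$.
The first bound is the maximal inequality for $2|\Pi|^2$ such variables.
The second bound is proved in \cref{app:vc}.
\end{proof}

\subsection{Bounding the loss}

\begin{proof}[Proof of the bounds in \cref{thm:main}]
Let $F_t=S_t-\bar S_t$.
For every admissible $u$,
\begin{equation}\label{eq:dual}
\Big|\sum_{t=1}^TV^{\pi_t,\nu_t}\Big|=|\ip u{S_{T+1}}|=\tfrac12|\ip u{F_{T+1}}|\le\tfrac m2\|F_{T+1}\|.
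\end{equation}
For all $\pi,\nu\in\Pi$,
\[
\ip{F_t}{\phi_{\pi,\nu}}=\ip{S_t}{\phi_{\pi,\nu}}-\ip{S_t}{\phi_{\nu,\pi}}\le-D_t(\pi,\nu)+2\,\err_t.
\]
Since $\bar F_t=-F_t$, we have $\ip{F_t}{\phi_{\nu,\pi}}=-\ip{F_t}{\phi_{\pi,\nu}}$.
Since the functions $\phi$ are nonnegative unit vectors, $\|\phi_{\pi,\nu}-\phi_{\nu,\pi}\|^2\le2$.
Therefore
\[
\|F_{t+1}\|^2\le\|F_t\|^2+4\ip{F_t}{\phi_{\pi_t,\nu_t}}+2
\le\|F_t\|^2-4D_t(\pi_t,\nu_t)+8\,\err_t+2.
\]
Given the past and $\nu_t$, the policy $\pi_t$ has law $\lambda_t$, so $\E[D_t(\pi_t,\nu_t)]\ge0$.
Summing over $t$ and applying \eqref{eq:dual} and Jensen's inequality gives
\begin{equation}\label{eq:master}
R_T\le\frac m2\Big(2T+8\sum_{t=1}^T\E[\err_t]\Big)^{1/2}.
\end{equation}
Write $\Lambda=\ln(2|\Pi|^2)$.
By \cref{lem:err} and $\sum_{t\le T}\sqrt{t-1}\le\frac23T^{3/2}$, the right side is at most
\[
\frac m2\big(2T+4T^{3/2}\sqrt\Lambda\big)^{1/2}\le m\sqrt{T/2}+mT^{3/4}\Lambda^{1/4}\le2mT^{3/4}\Lambda^{1/4}.
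\]
The bound in terms of $d$ is trivial if $d\ln(2mT)>T$.
It is also trivial if $d=0$, since all policies then behave identically.
Otherwise it follows from \eqref{eq:master} and the second part of \cref{lem:err}.
\end{proof}

In a matrix game $\err_t=0$, and \eqref{eq:master} gives the $n\sqrt{T/2}$ bound for the original copycat.

\subsection{Computational complexity}

Let $x(\pi)=(c_\pi(z^1_s),c_\pi(z^2_s))_{s<t}\in\{0,1\}^{2(t-1)}$, and let $Q$ be the convex hull of these vectors.
Then $D_t(\pi,\nu)=x(\pi)^\top G\,x(\nu)$ for an explicit matrix $G$ with entries in $\{0,\pm1\}$.
Line 3 asks for a point of the nonempty polytope
\[
\{x\in Q:\ x^\top Gy\ge0\text{ for every vertex }y\text{ of }Q\},
\]
written as a mixture of vertices of $Q$.

We use the following theorem of \citet[Chapter 6]{gls}.
For rational polytopes whose defining inequalities have polynomial bit length, linear optimization and separation are polynomial-time equivalent.
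Either one suffices to write a given point as a convex combination of vertices in polynomial time.

The oracle optimizes over $Q$, so we can separate from $Q$.
One further call checks all the constraints $x^\top Gy\ge0$.
We can therefore find a feasible $x$ and decompose it.
A call with weights $\pm1$ then converts each vertex into a policy.
This completes the proof of \cref{thm:main}.

\subsection{Randomized policies and approximate classes}

The bound for finite classes also holds for randomized policies.
Let $\pi(z)$ be the product of the action probabilities along $z$, and let $e(z)=\max_{\pi\in\Pi}\pi(z)$.
Take $Z=\{z:e(z)>0\}$ and $c_\pi=\pi/e$, and replace $P(\tau)$ by $P(\tau)e(z^1)e(z^2)$.
Let $m$ be the supremum over scripts of the sum of $e(z)$ over the script's views, which is a Shtarkov sum \citep{shtarkov}.
Then \eqref{eq:law} is unchanged, \cref{lem:mass} holds with $f=e$ on complete views, and $\|\phi_{\pi,\nu}\|\le1$.
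The proof uses nothing else.
In particular, if every policy satisfies $\pi(z)\le C\pi_0(z)$ for one reference policy $\pi_0$, then $m\le C$ for any horizon and any number of actions.

\cref{as:opp} can be relaxed too.
If the opponent leaves $\Pi$ in at most $T_0$ episodes, define $S_t$ using only the other episodes.
The exceptional episodes add at most $T_0$ to $\err_t$, so the bounds grow by at most $T_0+m\sqrt{2TT_0}$.

\section{Copycat strategy in SSG}\label{sec:ssg}

In an SSG both players see the history $x=(s_1,a_1,b_1,\dots,s_h)$, where $a_j$ and $b_j$ are the actions of the learner and the opponent.
Policies map histories to actions, and $V^{\pi,\nu}$ is the expected sum of the $H$ payoffs.
Exchanging the policies may change the law of the states, so we exchange only the \emph{last} pair of actions in each prefix.
The learner also needs a larger class of policies, in order to follow the opponent within an episode.

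\begin{proof}[Proof of \cref{thm:ssg}]
For $y=(x,a,b)$ let $\bar y=(x,b,a)$, let $u(y)=u(s_h,a,b)$, and let $P(y)$ be the product of the transition probabilities in $x$.
Put $\ip fg=\sum_yP(y)f(y)g(y)$, summing over prefixes of all lengths $h\le H$.
As before, $f\mapsto\bar f$ is an isometry and $\bar u=-u$.
For $n\ge2$, we have $\|u\|^2\le\sum_hn^{2h}\le2n^{2H}$.

Let $\phi_{\pi,\nu}(y)$ indicate that all actions in $y$ follow $(\pi,\nu)$, and let $g_{\pi,\nu}=\phi_{\pi,\nu}-\bar\phi_{\pi,\nu}$.
Then $\ip f{\phi_{\pi,\nu}}=\E^{\pi,\nu}[\sum_hf(y_h)]$ and $\|g_{\pi,\nu}\|^2\le2H$.
From the prefixes $y_{t',h}$ observed in earlier episodes, define
\[
D_t(\pi,\nu)=-\sum_{t'<t}\sum_{h=1}^Hg_{\pi,\nu}(y_{t',h}).
\]

Fix an integer $\ell\ge1$.
A policy in the learner's class $\Pi'$ has a list of $\ell$ members of $\Pi$ for each step.
At history $x$, it finds the first member of the current list that agrees with the opponent's actions in $x$, and plays the action that this member would play at $x$.
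If there is none, it plays action 1.
Thus $|\Pi'|\le K^{\ell H}$.

We claim that the game $D_t$ on $\Pi'\times\Pi$ has value at least $-TH/\ell$.
Given a distribution $q$ on $\Pi$, fill all the lists with independent draws from $q$, and draw $\nu\sim q$ independently.
Let $q(x)$ be the probability that $\nu$ agrees with the opponent's actions in $x$, and let $q(\cdot\mid x)$ be the law of $\nu(x)$ given this event.
The learner's action at $x$ is independent of its lists for earlier steps.
It has law $q(\cdot\mid x)$, unless the current list fails, which has probability $(1-q(x))^\ell$.
The product $q(a\mid x)q(b\mid x)$ is symmetric in $a$ and $b$, so only a failure contributes to the mean of $g_{\pi,\nu}(x,a,b)$. Hence
\[
\big|\E[g_{\pi,\nu}(x,a,b)]\big|\le q(x)(1-q(x))^\ell\le1/\ell.
\]
The claim follows from the minimax theorem.

The learner draws $\pi_t$ from a maximin strategy of $D_t$.
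Define $S_t$ and $F_t=S_t-\bar S_t$ as in \cref{sec:sym}. Then
\[
\|F_{t+1}\|^2\le\|F_t\|^2+4\ip{S_t}{g_{\pi_t,\nu_t}}+2H.
\]
For fixed $(\pi,\nu)$, the sequence $D_t(\pi,\nu)+\ip{S_t}{g_{\pi,\nu}}$ is a martingale whose increments have conditional range at most $2H$.
Its largest absolute value over $\Pi'\times\Pi$ at time $t$ therefore has expectation at most $H\sqrt{2T\ln(2K^{\ell H+1})}$.
It follows that
\[
\E\|F_{T+1}\|^2\le2TH+4T^2H/\ell+4TH\sqrt{2T\ln(2K^{\ell H+1})}.
\]
If $T<H\ln2K$, the theorem follows from $R_T\le HT$.
Otherwise take $\ell=\lceil(T/(H\ln2K))^{1/3}\rceil$, which makes the right side $O(H^{4/3}T^{5/3}(\ln2K)^{1/3})$.
We conclude by using $|\sum_tV^{\pi_t,\nu_t}|\le\frac12\|u\|\,\|F_{T+1}\|$.
\end{proof}

An exponential dependence on $H$ is unavoidable in this generality.
Let $\Pi$ consist of the $2^H$ fixed sequences of actions $\pm1$.
Let the last state record the opponent's first $H-1$ actions $w$, and let the only payoff be $\theta(w)(a_H-b_H)/2$, with independent random signs $\theta(w)$.
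An opponent who uses a new $w$ each time, and then plays $\theta(w)$, gains $1/2$ in expectation in each of $2^{H-1}$ episodes.

\section{Copycat strategy against efficient opponents}\label{sec:owf}

We prove \cref{thm:owf} using two standard results, in their infinitely-often form.
\begin{itemize}
\item If infinitely-often one-way functions exist, then there is a polynomial-time keyed family of functions $\{0,1\}^k\to\{\pm1\}$ that no polynomial-time algorithm distinguishes from a random function with constant advantage for all large $k$ \citep{hill,ggm}.
\item If they do not exist, then for every polynomial-time function $f$ of $\poly(k)$ uniform bits $\rho$ there is a probabilistic polynomial-time \emph{inverter} $I$ with the following property. For all large $k$, the pairs $(\rho,f(\rho))$ and $(I(f(\rho)),f(\rho))$ are within total variation distance $k^{-2}$ \citep{il}.
\end{itemize}
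An inverter lets the learner sample policies that the opponent might have used.
Once the learner acts on them, that inverter becomes part of the next function to be inverted, and the exponent of the running time grows.
The learner can thus afford only a constant number of updates.
The next lemma shows that this is enough.

Let $J=w^L$.
For $0\le\ell\le L$, split $\{1,\dots,J\}$ into consecutive intervals of length $w^\ell$, so that the intervals form a $w$-ary tree.
Given distributions $q_1,\dots,q_J$ on $\Pi$, let $q_X$ be their average over an interval $X$.
For $j$ in a level-$\ell$ interval $X$ with $\ell<L$, let $\lambda_j^\ell=q_{X^-}$, where $X^-$ is the preceding sibling of $X$.
If $X$ is a first child, let $\lambda^\ell_j$ be a fixed default policy in $\Pi$. Set
\begin{equation}\label{eq:lag}
\lambda_j=\frac1L\sum_{\ell=0}^{L-1}\lambda_j^\ell .
\end{equation}
This mixture depends only on $q_1,\dots,q_{j-1}$.

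\begin{lemma}\label{lem:lag}
In every symmetric game and for every sequence $q_1,\dots,q_J$,
\[
\Big|\frac1J\sum_{j=1}^JV^{\lambda_j,q_j}\Big|\le\frac1w+\frac{2m^2}{\sqrt L}.
\]
\end{lemma}

\begin{proof}
We work in the space of \cref{sec:sym}.
Let $\psi_q(\tau)=\E_{\nu\sim q}[c_\nu(z^2)]$, so that $\|\psi_q\|\le m$.
Symmetry gives $V^{q,q}=0$, and hence
\[
|V^{q,q'}|=|V^{q,q'}-V^{q,q}|\le m\|\psi_{q'}-\psi_q\|.
\]
Let $E_\ell$ be the average of $\|\psi_{q_X}\|^2$ over the level-$\ell$ intervals.
The vector of a parent is the mean of the vectors of its children.
The mean squared distance from a level-$\ell$ vector to its parent is therefore $E_\ell-E_{\ell+1}$.

Since $\lambda^\ell_j$ is constant on each level-$\ell$ interval $X$, we may replace $q_j$ by $q_X$ in $\sum_jV^{\lambda_j^\ell,q_j}$.
First children form a $1/w$ fraction of the intervals.
For the others, we bound the distance between siblings by the sum of their distances to the parent. This gives
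\[
\Big|\frac1J\sum_jV^{\lambda^\ell_j,q_j}\Big|\le\frac1w+2m\sqrt{E_\ell-E_{\ell+1}}.
\]
Average over $\ell$, and use Cauchy--Schwarz together with $E_0-E_L\le m^2$.
\end{proof}

\begin{proof}[Proof of \cref{thm:owf}]
\emph{(ii) implies (i).}
Suppose that (i) fails, and let $F$ be a pseudorandom function with a random key.
Let $H=1$ and $A=\{\pm1\}$, and show both players the same uniform $x\in\{0,1\}^k$.
The opponent draws the key once and always plays $F(x)$.
For the payoff $F(x)(a^1-a^2)/2$, the expected loss in episode $t$ is $\Pr[a^1_t\ne F(x_t)]$.
A learner satisfying (ii) with $\epsilon=1/4$ thus predicts $F(x_t)$ in a uniformly random episode with probability at least $3/4$.
For a truly random function this probability is at most $1/2+T2^{-k}$.
We obtain a distinguisher for all large $k$, so (ii) fails.

\emph{(i) implies (ii).}
Let $\Pi$ be the class of policies described by at most $s(k)$ bits, where a malformed description denotes the default policy.
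Then $|\Pi|\le2^{s(k)+1}$ and $m\le n^H$.
Choose powers of two $w$ and $L$ with $1/w+2n^{2H}/\sqrt L\le\epsilon/2$.
The number $J=w^L$ does not depend on $k$.
Let $B$ be the least power of two above $k^4\ln(2^{2s(k)+3})$, and divide $T=JB$ episodes into $J$ blocks.

We first design the learner for a \emph{universal opponent}.
With probability $2^{-i}$, for each $1\le i\le\log_2k$, this opponent simulates the $i$-th machine for $s(k)$ steps per episode.
Otherwise it plays the default policy.

In block $j$ the learner draws each $\pi_t$ independently from $\lambda_j$.
This mixture is obtained by applying \eqref{eq:lag} to estimates $\hat q_1,\dots,\hat q_{j-1}$, which we now define.
Let $f_j$ map the random bits $\rho$ used by nature, the opponent and the learner in the first $j$ blocks to $\lambda_j$ and the trajectories of block $j$.
Let $q_j(\rho)$ be the empirical distribution of the opponent's policies in that block.
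At the end of the block, the learner applies an inverter $I_j$ for $f_j$ to the value it has observed, and sets
\[
\hat q_j=q_j\big(I_j(f_j(\rho))\big).
\]
The function $f_j$ calls only $I_1,\dots,I_{j-1}$.
By induction it is computable in polynomial time, so $I_j$ exists.
Since $J$ is constant, the learner runs in polynomial time.

Extend $\phi$ bilinearly to mixtures, and for a distribution $q$ on $\Pi$ define
\[
e_j(q)=\max_{\pi,\nu\in\Pi}\Big|\frac1B\sum_{t\in\text{block }j}\phi_{\pi,\nu}(\tau_t)-\ip{\phi_{\lambda_j,q}}{\phi_{\pi,\nu}}\Big|\in[0,1].
\]
Write $q_j=q_j(\rho)$ for the true empirical distribution.
Given the past and $\nu_t$, the variable $\phi_{\pi,\nu}(\tau_t)$ has mean $\ip{\phi_{\lambda_j,\nu_t}}{\phi_{\pi,\nu}}$.
The argument of \cref{lem:err} therefore gives $\E[e_j(q_j)]\le k^{-2}$.
Now $e_j(q_j)$ is a function of $(\rho,f_j(\rho))$, and $e_j(\hat q_j)$ is the same function of $(I_j(f_j(\rho)),f_j(\rho))$.
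Hence $\E[e_j(\hat q_j)]\le2k^{-2}$ for large $k$.

Let $\delta_j=\phi_{\lambda_j,q_j}-\phi_{\lambda_j,\hat q_j}$.
Its inner product with each $\phi_{\pi,\nu}$ is at most $e_j(q_j)+e_j(\hat q_j)$ in absolute value.
Since $\delta_j$ is itself a difference of two mixtures of such vectors,
\[
\E\|\delta_j\|^2\le2\,\E[e_j(q_j)+e_j(\hat q_j)]\le6k^{-2}.
\]
The vectors $\phi_{\pi_t,\nu_t}-\phi_{\lambda_j,\nu_t}$ in block $j$ are martingale differences with second moment at most 1.
Consequently the nonnegative random variable
\[
\Delta=\frac mJ\sum_{j=1}^J\Big\|\frac1B\sum_{t\in\text{block }j}\phi_{\pi_t,\nu_t}-\phi_{\lambda_j,\hat q_j}\Big\|
\]
satisfies $\E[\Delta]\le m(B^{-1/2}+\sqrt6/k)\le4m/k$.
By \eqref{eq:facts} and \cref{lem:lag}, applied to $\hat q_1,\dots,\hat q_J$, every run satisfies
\[
\sup_u\Big|\frac1T\sum_{t=1}^TV^{\pi_t,\nu_t}\Big|\le\frac\epsilon2+\Delta.
\]
Playing against the $i$-th machine amounts to conditioning on an event of probability $2^{-i}$.
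Against that machine, $R_T/T\le\epsilon/2+2^{i+2}m/k$, which is at most $\epsilon$ for large $k$.
\end{proof}

\section{Limitations}

The characterization in \cref{thm:char} is tight up to polynomial factors, and we do not determine the best power of $m$.
The exponent $3/4$ is optimal in the worst case over classes, and particular classes admit faster rates.
For SSGs with asymmetric transitions, a gap remains between the exponents $5/6$ and $3/4$.
In \cref{thm:owf}, the learner may depend on the program that samples the dynamics, and the exponent of its running time depends on $n$, $H$ and $\epsilon$.

Two features of the protocol are important.
The learner sees the opponent's observations after each episode.
The opponent also selects its policy before the episode starts: if it could select after seeing the state, two constant policies would let it implement any binary rule.

\appendix

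\section{Lower Bound Analysis}\label{app:lower}

In each construction the payoff is drawn at random before play.
A lower bound on the average loss therefore holds for some fixed payoff.

\subsection{Proof of \cref{thm:char}}

\paragraph{Capacity.}
Take a script against which $\Pi$ produces at least $m'\ge4$ distinct views, fix $m'$ of them, and let $r=\lfloor m'/4\rfloor$.
Each player faces its own copy of the script.
Choose a uniformly random sequence of $r$ distinct views among the $m'$.
The $j$-th view in the sequence has rank $j$, and all other views have rank 0.
The payoff is the sign of the difference between the ranks of $z^1$ and $z^2$.
In episode $t$, the opponent produces the view of rank $\min\{t,r\}$.

For $t\le r$, the learner knows only the first $t-1$ views of the sequence.
It reaches rank at least $t$ with probability at most $(r-t+1)/(m'-t+1)\le1/4$, so its expected loss is at least $1/2$.
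In later episodes it cannot win. Hence
\begin{equation}\label{eq:lbm}
\cL_T(\Pi)\ge\tfrac12\min\{T,\lfloor m'/4\rfloor\}.
\end{equation}

\paragraph{Dimension.}
Suppose that $2\le m<\infty$, and let $z_1,\dots,z_{d'}$ be shattered.
Draw $\theta$ uniformly from $\{\pm1\}^{d'}$.
In each episode nature draws a uniform index $i$, and feeds both players the observations of $z_i$ regardless of their actions.
A player scores $\theta_i$ if its view is $z_i$, and 0 otherwise.
The payoff is the difference of the scores.
The opponent always uses a policy $\nu$ such that $c_\nu(z_i)=1$ exactly when $\theta_i=1$.
It obtains the largest possible score, whose mean is $1/2$, so the learner never wins an episode.

Let $Y_t$ consist of the learner's random bits and all trajectories and indices before episode $t$.
Given the index, the opponent's view takes at most $m$ values, and the learner's own view carries no new information.
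Since the signs are independent,
\[
\sum_iI(\theta_i;Y_t)\le I(\theta;Y_t)\le(t-1)\ln m.
\]
Each $\E[\theta_i\mid Y_t]$ has mean zero.
By Pinsker's inequality and Cauchy--Schwarz, the learner's expected score in episode $t$ is at most
\[
\frac1{d'}\sum_i\E\big[(\E[\theta_i\mid Y_t])_+\big]
=\frac1{2d'}\sum_i\E\big|\E[\theta_i\mid Y_t]\big|
\le\frac12\sqrt{\frac{2(t-1)\ln m}{d'}}.
\]
This is at most $1/4$ whenever $t-1\le d'/(8\ln m)$. Hence
\begin{equation}\label{eq:lbd}
\cL_T(\Pi)\ge\tfrac14\min\big\{T,\ 1+\lfloor d'/(8\ln m)\rfloor\big\}.
\end{equation}

If $m$ or $d$ is infinite, let $m'$ or $d'$ tend to infinity.
Otherwise take $m'=m$ in \eqref{eq:lbm} and $d'=d$ in \eqref{eq:lbd}.
The cases $m\in\{2,3\}$ are covered by \eqref{eq:lbd} alone, since $m\ge2$ implies $d\ge1$.
The last sentence of the theorem follows by combining these bounds with \cref{thm:main}. \qed

\subsection{Proof of \cref{prop:rate}}

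\paragraph{The game.}
Both players observe the same uniform $x\in\{\pm1\}^K$ and choose an action in $\{\pm1\}$.
The class $\Pi$ consists of the $K$ policies $x\mapsto x_j$.
Let
\[
r=\big\lceil\sqrt{8T/\ln K}\,\big\rceil\le4\sqrt{T/\ln K},
\]
and form $r$ disjoint groups of $g=\lfloor K/r\rfloor\ge K/(2r)$ coordinates each.
Choose one coordinate $\theta_i$ uniformly from each group, independently, and put
\[
f_\theta(x)=\frac1r\sum_{i=1}^rx_{\theta_i},\qquad
h_\theta=\operatorname{sign}f_\theta,\qquad
u=\tfrac12h_\theta(x)(a^1-a^2),
\]
where $\operatorname{sign}0=0$.
In each episode the opponent uses the policy $x\mapsto x_{\theta_i}$ for a fresh uniform $i$.
Its action has conditional mean $f_\theta(x)$.
By H\"older's inequality,
\begin{equation}\label{eq:oppscore}
\E[h_\theta(x)a^2]=\E|f_\theta|\ge\frac{(\E f_\theta^2)^{3/2}}{(\E f_\theta^4)^{1/2}}\ge\frac1{\sqrt{3r}}.
\end{equation}

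\paragraph{The chosen coordinates cannot be found.}
Fix $i$ and condition on all $\theta_{i'}$ with $i'\ne i$.
Let $f_0=f_\theta-x_{\theta_i}/r$.
Let $Q_j$ be the law of $(x,a^2)$ when $\theta_i=j$, and let $Q_0$ be the law under which $a^2$ has conditional mean $f_0(x)$.
Since $1-f_0^2\ge1/r$ and $\E f_0^2\le1/r$,
\[
\chi^2(Q_j\,\|\,Q_0)=\frac1{r^2}\,\E\Big[\frac1{1-f_0^2}\Big]\le\frac{1+r\,\E f_0^2}{r^2}\le\frac2{r^2}.
\]
For at most $T$ independent samples, the likelihood ratio thus has second moment at most $e^{2T/r^2}\le K^{1/4}$ under $Q_0$.
By Cauchy--Schwarz, applied twice, any randomized estimator $\hat\theta_i$ satisfies
\[
\Pr[\hat\theta_i=\theta_i]
\le\frac1g\sum_j\sqrt{K^{1/4}\Pr\nolimits_{Q_0}[\hat\theta_i=j]}
\le\sqrt{K^{1/4}/g}\le\sqrt{2rK^{-3/4}}.
\]
Let $Y$ be the learner's information before a given episode.
Let $\theta'$ be drawn from the posterior of $\theta$ given $Y$, conditionally independently of $\theta$, and put $W=\{i:\theta'_i=\theta_i\}$.
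Each $\theta'_i$ is an estimator of the kind just considered.
Using $r\le4\sqrt T$ and $T\le\sqrt K/1000$, we obtain
\[
\E|W|\le\sqrt{2r^3K^{-3/4}}\le\tfrac1{12}.
\]

\paragraph{Completing the bound.}
Let $h$ be the sign of the sum of $r$ variables in $\{\pm1\}$.
The groups are disjoint, so
\[
\E_x[h_\theta(x)h_{\theta'}(x)]=\sum_{U\subseteq W}\hat h(U)^2.
\]
The Fourier coefficients $\hat h(U)$ depend only on $|U|$, vanish at $U=\emptyset$, and have squares summing to at most 1.
Among the sets of any fixed positive size, the fraction contained in $W$ is at most $|W|/r$.
The sum is therefore at most $|W|/r$.

The learner's action depends only on $Y$ and the fresh observation $x$. Hence
\[
\E[h_\theta(x)a^1]
\le\Big(\E\big[\E[h_\theta(x)\mid Y,x]^2\big]\Big)^{1/2}
=\big(\E[h_\theta(x)h_{\theta'}(x)]\big)^{1/2}
\le\frac1{\sqrt{12r}}.
\]
Together with \eqref{eq:oppscore}, this shows that the expected loss in every episode is at least
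\[
\frac12\Big(\frac1{\sqrt{3r}}-\frac1{\sqrt{12r}}\Big)=\frac1{4\sqrt{3r}}\ge\frac1{14}\Big(\frac{\ln K}T\Big)^{1/4}.
\]
Summing over the $T$ episodes proves the proposition. \qed

\section{Proof of \cref{lem:err} for VC classes}\label{app:vc}

If $d=0$, then every $\phi_{\pi,\nu}$ equals 1 on $Z\times Z$ and $\err_t=0$. Assume that $1\le d<\infty$.
Let $\mu=P/\kappa$, which is a probability measure on $Z\times Z$, and recall that $1\le\kappa\le m^2$.
Each trajectory has conditional density at most $\kappa$ with respect to $\mu$.
We exploit this through the coupling idea of \citet{hrs}.

\paragraph{A finite cover.}
Put $\alpha=1/(\kappa T)$.
By \citet{haussler}, under any probability measure, a class of VC dimension $d$ contains an $L_1$ cover of radius $\beta$ and size at most $e(d+1)(2e/\beta)^d$.
Apply this to $\{c_\pi\}$ with $\beta=\alpha/2$, under the common marginal of $\mu$, and take pairs.
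Each $\phi=\phi_{\pi,\nu}$ then has a representative $\phi'$ of the same form with $\E_\mu|\phi-\phi'|\le\alpha$, and there are $\exp(O(d\ln(2mT)))$ representatives.

The argument for finite classes bounds the expected largest error among the representatives by $O(\sqrt{Td\ln(2mT)})$.
Moreover, $|\ip{S_t}{\phi-\phi'}|\le T\kappa\alpha=1$.
It remains to show that
\begin{equation}\label{eq:residual}
\E\Big[\sup_\phi\sum_{s\le T}|\phi-\phi'|(\tau_s)\Big]=O(d\ln(2mT)).
\end{equation}

\paragraph{Independent samples.}
Let $X_1,X_2,\dots$ be independent with law $\mu$, let $M=\lceil\kappa T\rceil$, and put
\[
\gamma=\E\Big[\sup_\phi\sum_{i\le M}|\phi-\phi'|(X_i)\Big].
\]
Each function $|\phi-\phi'|$ is binary and is determined by four policies.
By Sauer's lemma, these functions realize at most $\Gamma=(M+1)^{4d}$ patterns on $M$ points.
Symmetrization, the maximal inequality for Rademacher sums, and Jensen's inequality give $\gamma\le M\alpha+2\sqrt{2\gamma\ln\Gamma}$.
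Thus
\[
\gamma\le2M\alpha+8\ln\Gamma=O(d\ln(2mT)).
\]

\paragraph{The coupling.}
Given the past and $(\pi_s,\nu_s)$, the law of $\tau_s$ is $\mu$ conditioned on $\{\phi_{\pi_s,\nu_s}=1\}$, and this event has $\mu$-probability $1/\kappa$.
We may therefore generate $\tau_s$ by scanning the unused $X_i$ until one lies in the event.
The $T$ episodes use $\kappa T$ samples in expectation.

Divide the sequence into consecutive batches of $M$ samples.
The expected number of batches that are opened is at most 2.
Whether a batch is opened is decided by the earlier batches and the players' random bits, so it is independent of that batch.
The trajectories occupy distinct positions in the opened batches.
Hence the left side of \eqref{eq:residual} is at most $2\gamma$, which completes the proof. \qed

\end{document}
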